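# Robbins–Monro Step Sizes for Nonconvex SGD under Unbounded Noise: Failure, the Exact Condition, and Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) is commonly expected to converge whenever its step sizes $\gamma_t$ are square summable but not summable. For nonconvex objectives, the known proofs need extra hypotheses that stabilize the iterates or tie the noise to the objective. We determine what happens without them. Suppose that the sample gradients are Lipschitz and bounded at the initial point, and that the objective is bounded below. For nonincreasing steps with $S_t=\gamma_1+\dots+\gamma_t\to\infty$, we prove that SGD converges almost surely on every such problem **if and only if** $\gamma_tS_t^2\to0$. If the noise also has a bounded $p$-th moment, $0<p\le2$, the exact condition is $\sum_t\gamma_t(\gamma_tS_t^{2-p})^{2/p}<\infty$. For $\gamma_t\propto t^{-a}$ the two conditions read $a>2/3$ and $a>\frac{4-p}{6-p}$. The Robbins–Monro conditions are therefore insufficient. For each $0<a<2/3$ we exhibit an average of two smooth functions on $\mathbb R^2$ on which SGD climbs to infinity while the gradient stays away from zero. Finally, we show that sampling without replacement restores the full Robbins–Monro range.

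## 1 Introduction

Much of machine learning reduces to the problem
$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{\xi\sim\mathcal D}f(w;\xi),\tag{1}$$
and the basic method for it is SGD (Robbins and Monro, 1951). Its step sizes are traditionally chosen to satisfy the Robbins–Monro conditions
$$\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.\tag{RM}$$
We say that a method *converges* if, almost surely, $f(w^t)$ has a finite limit and $\nabla f(w^t)\to0$. When $f$ is smooth and bounded below and the noise has uniformly bounded variance, (RM) gives convergence. Uniformly bounded variance already fails for least squares, however. We work instead with the following assumption.

**Assumption 1.** Each $\nabla f(\cdot;\xi)$ is $L$-Lipschitz and $\mathbb E\nabla f(w;\xi)=\nabla f(w)$. At the initial point, $\|\nabla f(w^1;\xi)\|\le B$ almost surely. Moreover, $\inf f>-\infty$.

Every finite sum of functions with Lipschitz gradients satisfies Assumption 1, provided that the sum is bounded below. The assumption lets the variance grow like $1+\|w\|^2$, which is the classical noise condition associated with Blum (1954) and Gladyshev (1965).

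### 1.1 Main Approaches to Almost Sure Convergence

We study the unmodified method.

> **Algorithm 1: SGD**
> **Require:** step sizes $\gamma_t>0$, initial point $w^1$
> **for** $t=1,2,\dots$
> &emsp;**step 1:** Draw $\xi^t\sim\mathcal D$ independently
> &emsp;**step 2:** $w^{t+1}=w^t-\gamma_t\nabla f(w^t;\xi^t)$
> **end for**

Existing analyses handle growing noise in one of two ways. The first bounds the variance by quantities that the descent inequality controls. Bertsekas and Tsitsiklis (2000) allow variance of order $1+\|\nabla f\|^2$. Later work adds a multiple of $f-\inf f$, which covers smooth sample losses with a common lower bound (Lei et al., 2020; Liu and Yuan, 2022; Khaled and Richtárik, 2023). This can fail when individual losses are unbounded below.

The second way allows variance of order $1+\|w\|^2$ but keeps the iterates bounded. Boundedness is assumed, or derived from convexity or from a stability condition at infinity (Borkar and Meyn, 2000). Neither way applies under Assumption 1 alone.

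### 1.2 Open Questions and Main Results

To our knowledge, the following question has not been answered even for a sum of two functions.

- **Q1.** *Does (RM) guarantee that SGD converges on smooth nonconvex problems with linearly growing noise, when the iterates are not assumed bounded?*

The answer is no. In our example the objective value tends to $+\infty$ and no iterate is close to stationary. A replacement for (RM) is thus needed.

- **Q2.** *Exactly which step sizes guarantee convergence, and how does a heavy-tailed moment bound change the answer?*

We give a necessary and sufficient condition for all nonincreasing step sizes and every moment index $p\in[0,2]$. It comes from a variance bound that Sun, Liu and Yuan (2025) introduced for *normalized* SGD. Our counterexamples rely on independent sampling, which suggests a third question.

- **Q3.** *Does the failure persist when the components of a finite sum are visited without replacement?*

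It does not, whatever the order of the visits. Table 1 summarizes the results.

**Table 1.** Admissible exponents for $\gamma_t\propto t^{-a}$ with $0<a\le1$.

| Paper | Noise condition | Exponents |
|---|---|---|
| Bertsekas and Tsitsiklis (2000) | variance $\lesssim1+\lVert\nabla f\rVert^2$ | $a>1/2$ suffices |
| Liu and Yuan (2022) | variance $\lesssim1+\lVert\nabla f\rVert^2+f-\inf f$ | $a>1/2$ suffices |
| Borkar and Meyn (2000) | variance $\lesssim1+\lVert w\rVert^2$, stability at infinity | $a>1/2$ suffices |
| **Theorems 1, 2** | variance $\lesssim1+\lVert w\rVert^2$, or Assumption 1 | **exactly** $a>2/3$ |
| **Theorems 1, 2** | Assumption 1, bounded $p$-th moment | **exactly** $a>\frac{4-p}{6-p}$ |
| **Theorem 4** (shuffling) | any smooth finite sum | $a>1/2$ suffices |

### 1.3 Contributions

- We construct an explicit two-component problem in the plane on which SGD diverges under (RM). This answers Q1.
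- We characterize the nonincreasing step sizes for which SGD converges, with or without a moment bound. This answers Q2.
- We prove that shuffling methods with nonincreasing Robbins–Monro steps converge on every smooth finite sum that is bounded below. This answers Q3.

### 1.4 Further Related Work

**Linearly growing noise.** Alacaoglu et al. (2025) revisit the Blum–Gladyshev condition for convex and min-max problems. Cortild et al. (2026) treat stochastic fixed-point iterations whose variance is finite at one solution. In the nonconvex case, Fazla et al. (2026) prove oracle lower bounds and match them with an anchored method. Our subject is the limit of the unmodified nonconvex iteration. Patel et al. (2022) allow very general noise but leave escape to infinity as a possible outcome. We determine when such an escape can destroy convergence.

**SGD under heavy-tailed noise.** With only a $p$-th moment, $1<p<2$, the familiar step-size requirement is $\sum_t\gamma_t^p<\infty$, that is, $a>1/p$. This line of work goes back to Krasulina (1969); see Wang et al. (2021), Fatkhullin et al. (2025) and Liu (2026) for rates. Sun, Liu and Yuan (2025) combine the moment bound with individual smoothness to analyze normalized methods at a fixed horizon. They do not study plain SGD or almost sure convergence.

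**Divergence and noise-induced transport.** Patel and Berahas (2024) make gradient descent diverge by giving up global smoothness. Ziyin et al. (2022) show that SGD with a constant step can converge to a local maximum. Our examples are globally smooth and have vanishing steps. Their mechanism is borrowed from physics: in a periodic potential, coordinates held at different temperatures can produce directed motion (Magnasco and Stolovitzky, 1998; Reimann, 2002). Chaudhari and Soatto (2018) observed that anisotropic noise creates currents in SGD. We verify the motion by the perturbed test function method (Papanicolaou et al., 1977).

**Notation:** We write $S_t=\sum_{k\le t}\gamma_k$ and always assume $S_t\to\infty$. The noise is $\delta^t=\nabla f(w^t;\xi^t)-\nabla f(w^t)$, and $\mathbb E_t$ is the expectation given $\xi^1,\dots,\xi^{t-1}$. We put
$$r_t=\sqrt{1+\|w^t-w^1\|^2},\qquad\rho_t=r_t/S_t .$$
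The letter $C$ denotes a constant that may change from line to line.

## 2 Assumptions and Main Ideas

### 2.1 The Moment Assumption and the Step-Size Condition

**Assumption 2.** For some $p\in(0,2]$ and $\sigma>0$, $\sup_w\mathbb E\|\nabla f(w;\xi)-\nabla f(w)\|^p\le\sigma^p$. By convention, $p=0$ means that no moment bound is imposed.

Set $b_t=\gamma_tS_t^{2-p}$. The condition that replaces square summability is
$$\sum_t\gamma_t\,b_t^{2/p}<\infty\quad\text{if }p>0,\qquad\qquad b_t\to0\quad\text{if }p=0.\tag{C$_p$}$$
For $p=2$ it is $\sum_t\gamma_t^2<\infty$. For $\gamma_t\propto t^{-a}$ with $0<a\le1$, it holds exactly when $a>\frac{4-p}{6-p}$.

### 2.2 A Short Explanation of Where the Condition Comes From

Sun, Liu and Yuan (2025) observed that a normalized method travels a distance of at most $S_t$ in $t$ steps. Individual smoothness then bounds the noise by $2(B+LS_t)$. Interpolating with the $p$-th moment bounds the variance by a multiple of $S_t^{2-p}$. Our $b_t$ is the step size times this bound.

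Plain SGD has no speed limit. The same interpolation gives $\gamma_t\mathbb E_t\|\delta^t\|^2\lesssim b_t\rho_t^{2-p}$, where $\rho_t$ is essentially the average speed so far. Speed has to be paid for by descent, and a form of Hardy's inequality controls $\sum_t\gamma_t\rho_t^2$ through $\sum_t\gamma_t\|\nabla f(w^t)\|^2$. Condition (C$_p$) is what Young's inequality needs to close this loop.

When (C$_p$) fails, the loop can sustain itself. The iterate spends some height to reach a region of stronger noise. There a winding valley acts as a ratchet and converts the noise into more height than was spent.

## 3 Condition (C$_p$) Guarantees Convergence of SGD

**Theorem 1.** *Let $p\in[0,2]$. Suppose that Assumptions 1 and 2 hold and that the step sizes satisfy* (C$_p$)*. Then, almost surely, $f(w^t)$ has a finite limit,*
$$\sum_t\gamma_t\|\nabla f(w^t)\|^2<\infty,\qquad\text{and}\qquad\nabla f(w^t)\to0 .$$
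*The same holds for any $L$-smooth $f$ that is bounded below and any noise with $\mathbb E_t\delta^t=0$ and $\mathbb E_t\|\delta^t\|^2\le Kr_t^{2-p}$.*

The steps need not be monotone and the iterates need not be bounded. With $p=0$, the last sentence of the theorem covers the Blum–Gladyshev condition.

For $1<p<2$ we have $\frac{4-p}{6-p}<\frac1p$. As $p\downarrow1$, the classical range $(1/p,1]$ shrinks to a point, whereas ours tends to $(3/5,1]$. Any $a\in(2/3,1]$ works for all $p$ at once, with no clipping and no normalization.

## 4 Condition (C$_p$) Cannot Be Weakened

### 4.1 Necessity for Every Nonincreasing Schedule

**Theorem 2.** *Let $p\in[0,2]$ and $\beta\in(0,1)$, and let $(\gamma_t)$ be nonincreasing and violate* (C$_p$)*. There is a problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 on which, with probability at least $1-\beta$,*
$$f(w^t)\to+\infty\qquad\text{and}\qquad\limsup_t\|\nabla f(w^t)\|\ge\tfrac12 .$$
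*For $p=0$ the problem is an average of two functions. For $p>0$ every sample loss is bounded below.*

Together, Theorems 1 and 2 show that (C$_p$) is necessary and sufficient for nonincreasing steps. Both parts of convergence, that of the values and that of the gradients, fail at the same threshold. For every $p<2$ this threshold excludes some Robbins–Monro schedules.

### 4.2 An Explicit Example with No Nearly Stationary Iterate

The problem in Theorem 2 is tailored to the schedule. Below the exponent $2/3$, a simpler problem fails in a stronger sense.

**Theorem 3.** *Let $\gamma_t=\gamma_1t^{-a}$ with $0<a<2/3$, and let $\beta\in(0,1)$. There are $C^\infty$ functions $f_+,f_-$ on $\mathbb R^2$ with Lipschitz gradients, with $f=(f_++f_-)/2$ bounded below, and an initial point such that, with probability at least $1-\beta$,*
$$\inf_{t\ge1}\|\nabla f(w^t)\|>0\qquad\text{and}\qquad\liminf_t\frac{f(w^t)}{t^{1-a}}>0 .$$

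Up to a constant factor, on the strip that contains the iterates the objective is
$$f(x,y)=\frac{k(y)}2\Big(x-\frac{\epsilon\sin y}{k(y)}\Big)^2+v\sqrt{1+y^2},\qquad k(y)=1-\frac{\sin2y}{100},\tag{2}$$
where $\epsilon$ and $v$ are small absolute constants. The two components differ from $f$ by a function of $y$ alone. The floor of this valley rises steadily, and SGD walks up it.

## 5 Shuffling Restores the Robbins–Monro Range

Now let $f=\frac1n\sum_{i=1}^nf_i$.

> **Algorithm 2: Shuffling gradient method**
> **Require:** step sizes $\gamma_t>0$, initial point $w^1$
> **for** $t=1,2,\dots$
> &emsp;**step 1:** Choose any permutation $(i_1,\dots,i_n)$ and set $w^{t,0}=w^t$
> &emsp;**step 2:** $w^{t,l}=w^{t,l-1}-\frac{\gamma_t}n\nabla f_{i_l}(w^{t,l-1})$ for $l=1,\dots,n$
> &emsp;**step 3:** $w^{t+1}=w^{t,n}$
> **end for**

**Theorem 4.** *Suppose that each $\nabla f_i$ is $L$-Lipschitz and $\inf f>-\infty$. If $\gamma_tS_t\to0$, then $f(w^t)$ has a finite limit and $\nabla f(w^t)\to0$. In particular, this holds for all nonincreasing steps satisfying* (RM)*.*

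The corresponding result of Bertsekas and Tsitsiklis (2000) assumes $\|\nabla f_i\|\lesssim1+\|\nabla f\|$. Later analyses assume a variance bound of the kind in Section 1.1, or lower bounds on the components (Mishchenko et al., 2020; Li et al., 2023). Theorem 4 needs none of these. For $1/2<a<2/3$, alternating between the two functions of Theorem 3 converges, while choosing between them by a fair coin diverges with high probability.

## 6 Concluding Remarks

A variance bound designed for normalized methods determines the admissible step sizes of plain SGD. With smooth samples and no moment bound, the critical exponent is $2/3$, and a $p$-th moment lowers it to $\frac{4-p}{6-p}$.

Our counterexamples escape to infinity. Those that are finite sums and use Robbins–Monro steps have a component that is unbounded below, which is unavoidable by the results recalled in Section 1.1. We have not determined the exact condition for non-monotone steps or in dimension one.

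## Appendix A. Technical Lemmas

We use three classical facts.

- **(F1)** (Robbins and Siegmund, 1971.) Let $V_t,A_t,C_t\ge0$ be adapted, with $\mathbb E_tV_{t+1}\le V_t-A_t+C_t$ and $\sum_tC_t<\infty$ almost surely. Then $V_t$ converges and $\sum_tA_t<\infty$ almost surely.
- **(F2)** A square-integrable martingale converges almost surely if the conditional variances of its increments are almost surely summable.
- **(F3)** (Chow, 1960.) For martingale differences $d_k$ and nondecreasing constants $a_k>0$, $\mathbb P(\exists t:|\sum_{k\le t}d_k|\ge a_t)\le\sum_k\mathbb Ed_k^2/a_k^2$.

**Lemma 1** (after Sun, Liu and Yuan, 2025). *Under Assumptions 1 and 2, $\mathbb E_t\|\delta^t\|^2\le Kr_t^{2-p}$ with $K=\sigma^p(4B^2+4L^2)^{1-p/2}$, where $\sigma^0=1$.*

**Lemma 2.** *For $t\ge2$ and any vectors $u,g$,*
$$\frac{1+\|u-\gamma_tg\|^2}{S_t}\le\frac{1+\|u\|^2}{S_{t-1}}-\frac{\gamma_t}2\cdot\frac{1+\|u\|^2}{S_t^2}+2\gamma_t\|g\|^2 .$$

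We next define the ratchet. Fix a smooth compactly supported function $\kappa$ with $\kappa(X)=X$ on $[-1,1]$. Put $\mu=1/200$, $k(Y)=1-2\mu\sin2Y$, $Q(Y)=\sin^2Y/(2k(Y))$, and
$$R(X,Y)=-\epsilon\kappa(X)\sin Y-\mu\kappa(X)^2\sin2Y+\epsilon^2Q(Y).$$
The function $R$ and its derivatives of each order are bounded.

Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. A *cutoff* is either $m\equiv1$ or a function $m(Y)=\chi(Y-Y_1)\chi(Y_2-Y)$. Given a cutoff $m$ and a $C^1$ function $P$ with $|P'|\le1$, let
$$U(X,Y)=\tfrac12X^2+m(Y)R(X,Y)+P(Y),\tag{3}$$
and consider one noisy step
$$X^+=X-\gamma\,\partial_XU,\qquad Y^+=Y-\gamma\,\partial_YU+J .$$

**Lemma 3.** *There are absolute constants $\epsilon,\eta,v\in(0,1/4)$ and, for each cutoff $m$, a function $\Psi$ on the strip $|X|\le2\epsilon$ with $|\Psi-Y|\le1$ and the following properties.*

*If $|X|\le2\epsilon$ and $\gamma\le\eta$, then $|X^+|\le2\epsilon$ and $|\partial_YU|\le2$. Suppose further that $\mathbb EJ=0$, $|J|\le\eta$ and $\mathbb EJ^2=2\tau\gamma$ with $\tau\le2$. Then $\Psi^+=\Psi(X^+,Y^+)$ has variance at most $9\gamma$, and:*

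1. *$\mathbb E\Psi^+-\Psi\ge v\gamma$ if $Y$ lies in a nondegenerate interval on which $m=1$, $P'(Y)\le v$, and $|\tau-1|\le\eta$;*
2. *$\mathbb E\Psi^+-\Psi\ge v\gamma$ if $P'(Y)=-1$;*
3. *$\mathbb E\Psi^+-\Psi=-\gamma P'(Y)$ if $m=0$ on $[Y-1,Y+1]$.*

The last lemma finds long periods in which the step size is nearly constant and not too small. Call $S_{t-1}$ the *clock time* of $w^t$, and put $\gamma(s)=\gamma_t$ for $s\in[S_{t-1},S_t)$.

**Lemma 4.** *Let $h\in(0,1)$ and $\Lambda>1$. Suppose that $\gamma_t$ is nonincreasing, tends to $0$, and violates* (C$_p$)*. There are $c>0$ and sequences $(s_j)$, $(e_j)$ such that*
$$s_{j+1}\ge\Lambda s_j,\qquad s_j^{-1/2}\le e_j\le1,\qquad\sum_je_j=\infty,$$
$$\gamma((1+h)s_j)\ge(1-3h)\gamma(s_j),\qquad\gamma(s_j)\,s_j^{2-p/2}\ge c\,e_j^{p/2}.\tag{4}$$

## Appendix B. Proof of Theorem 1

By Lemma 1 it suffices to prove the last sentence of the theorem. Condition (C$_p$) implies $\gamma_t\to0$, so we may restrict attention to large $t$, for which $L\gamma_t\le1$ and $S_{t-1}\ge1$.

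Write $a_t=\|\nabla f(w^t)\|$ and $\Sigma_t=\gamma_t^2\mathbb E_t\|\delta^t\|^2$. Smoothness gives
$$\mathbb E_tf(w^{t+1})\le f(w^t)-\frac{\gamma_t}2a_t^2+\frac L2\Sigma_t.\tag{5}$$
Since $\mathbb E_t\delta^t=0$, Lemma 2 with $u=w^t-w^1$ and $g=\nabla f(w^t)$ gives
$$\frac{\mathbb E_tr_{t+1}^2}{S_t}\le\frac{r_t^2}{S_{t-1}}-\frac{\gamma_t}2\rho_t^2+2\gamma_ta_t^2+\Sigma_t.\tag{6}$$
The variance bound reads $\Sigma_t\le K\gamma_tb_t\rho_t^{2-p}$. For large $t$ it follows that
$$(4L+1)\Sigma_t\le\frac{\gamma_t}4\rho_t^2+C_t,\qquad\text{with }\sum_tC_t<\infty.\tag{7}$$
For $p>0$ this is Young's inequality, with $C_t=C\gamma_tb_t^{2/p}$. For $p=0$ it holds with $C_t=0$, because $b_t\to0$.

Let $V_t=8(f(w^t)-\inf f)+r_t^2/S_{t-1}$. Combining (5), (6) and (7),
$$\mathbb E_tV_{t+1}\le V_t-2\gamma_ta_t^2-\frac{\gamma_t}4\rho_t^2+C_t .$$
By (F1), $\sum_t\gamma_ta_t^2$ and $\sum_t\gamma_t\rho_t^2$ are almost surely finite. By (7), so is $\sum_t\Sigma_t$. Applying (F1) to (5) shows that $f(w^t)$ converges. By (F2), the series $\sum_t\gamma_t\delta^t$ converges.

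We finish with the usual crossing argument. Since $S_t\to\infty$, we have $\liminf_t a_t=0$. Suppose that $a_l\ge2\zeta>0$ for infinitely many $l$. For such an $l$, let $n>l$ be the first index with $a_n<\zeta$. Then
$$\zeta\le L\|w^n-w^l\|\le\frac L\zeta\sum_{t\ge l}\gamma_ta_t^2+L\Big\|\sum_{t=l}^{n-1}\gamma_t\delta^t\Big\|.\tag{8}$$
The right side tends to $0$ as $l\to\infty$, a contradiction. Hence $a_t\to0$. ∎

## Appendix C. Proof of Theorem 2

If $\inf_t\gamma_t>0$, take the noiseless problem $f(w)=\frac L2\|w\|^2$ with $L=3/\inf_t\gamma_t$ and $w^1\ne0$. Then $\|w^t\|$ at least doubles at each step. From now on assume $\gamma_t\to0$.

Take $\epsilon,\eta,v$ from Lemma 3 and set
$$h=\eta/3,\qquad\theta=vh/100,\qquad\Lambda=16/h .$$
Take $(s_j,e_j)$ from Lemma 4. By deleting finitely many terms we may make $s_1$ as large as we need. In particular, $\gamma_t\le\eta^2/2$ whenever $S_t\ge s_1$. Define
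$$\Gamma_j=\gamma(s_j),\qquad\lambda_j=\sqrt{e_j/s_j}\in[s_j^{-3/4},s_j^{-1/2}],\qquad N_j=\theta hs_j/20 .$$

**1) The objective.** We place consecutive intervals on the $y$-axis: stage 1, a connector of length $2$, stage 2, another connector, and so on. Stage $j$ has local coordinates $(x,y)=(\lambda_jX,\ \bar y_j+\lambda_jY)$. Writing $N=N_j$, it occupies
$$-\theta(1+h/4)s_j\le Y\le3N+1 .$$
Its cutoff is $m_j(Y)=\chi(Y-N-2)\chi(2N-2-Y)$. Its slope $P_j'$ is defined by
$$P_j'=\begin{cases}-\theta&\text{outside }(N,2N),\\-1&\text{on }[N+1,N+3]\cup[2N-3,2N-1],\\v&\text{on }[N+4,2N-4],\end{cases}$$
and by linear interpolation on the four remaining unit intervals.

We define the valley floor $g(y)$ through its derivative, which is continuous.

- On stage $j$, $g'=\lambda_jP_j'(Y)$. To the left of stage 1, $g'=-\theta\lambda_1$.
- On an *ordinary* connector, $g'$ is linear from $-\theta\lambda_j$ to $-\theta\lambda_{j+1}$.
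- On a *steep* connector, $g'$ has the same end values, equals $-1$ at the midpoint, and is linear on each half.

The objective is
$$f(x,y)=\frac{x^2}2+g(y)+\sum_j\lambda_j^2\,m_j\Big(\frac{y-\bar y_j}{\lambda_j}\Big)R\Big(\frac x{\lambda_j},\frac{y-\bar y_j}{\lambda_j}\Big).$$
The summands have disjoint supports, and the scaling leaves their Hessians uniformly bounded. The function $g'$ is $2$-Lipschitz. Hence $\nabla f$ is Lipschitz. On stage $j$, $f$ equals $\lambda_j^2U(X,Y)$ plus a constant, with $U$ as in (3).

Across stage $j$, the function $P_j$ rises by at least $v(N_j-8)=5\theta^2s_j-8v$. It falls by a total of at most $2\theta^2s_j+9$. For large $s_1$, therefore, $g$ gains at least $2\theta^2e_j$ over the stage and never drops by more than $1$ inside it.

The ordinary connector after stage $j$ loses at most $2s_j^{-1/2}$, which is summable. A steep connector loses at most $2$. Since $\sum_je_j=\infty$, we can declare infinitely many connectors steep while keeping their number among the first $j$ at most $\frac{\theta^2}2\sum_{i\le j}e_i$. Then $g(y)\to+\infty$ as $|y|\to\infty$. As $f\ge g-C$, the objective is bounded below.

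**2) The noise.** Let $\nu_j(Y)$ be the trapezoid that vanishes outside $[0,3N_j]$, equals $1$ on $[N_j,2N_j]$, and is linear in between. Put $D_j=2\lambda_j^2/\Gamma_j$ and $W_j=\lambda_js_j\ge s_j^{1/4}$. By (4),
$$D_j\le(2/c)\,W_j^{2-p}.\tag{9}$$
Define amplitudes and probabilities by
$$A_j=\begin{cases}\sqrt{D_j},&p=0,\\\min\{W_j,\ \eta\lambda_j/\Gamma_j\},&p>0,\end{cases}\qquad\pi_j=D_j/A_j^2 .$$
In both cases $A_j\le CW_j$ and $\Gamma_jA_j/\lambda_j\le\eta$. If $p=0$, then $\pi_j=1$. If $p>0$, there are two possibilities.

- If $A_j=W_j$, then (9) gives $\pi_j\le(2/c)W_j^{-p}$ and $\pi_jA_j^p\le2/c$.
- Otherwise $\pi_j=2\Gamma_j/\eta^2$ and $\lambda_j^2\le1/s_j\le\Gamma_j/\eta$. Hence $\pi_jA_j^p=2\eta^{p-2}\lambda_j^p\Gamma_j^{1-p}\le C\Gamma_j^{1-p/2}\le C$.

Thus for $p>0$ we have $\pi_j\to0$, and all $\pi_j\le1$ when $s_1$ is large.

Let $\xi=(\omega,u)$, where $\omega$ is a fair sign and $u$ is independent and uniform on $(0,1)$. Set
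$$f(x,y;\xi)=f(x,y)+\omega\int_{-\infty}^y\sum_j\mathbf 1_{\{u\le\pi_j\}}A_j\,\nu_j\Big(\frac{y'-\bar y_j}{\lambda_j}\Big)\,dy' .$$
The integrand is Lipschitz with constant at most $\sup_jA_j/(\lambda_jN_j)<\infty$. For $p>0$, its $p$-th moment is at most $\sup_j\pi_jA_j^p<\infty$.

We start at $x=0$ and at the left end of stage 1, where the noise vanishes. Assumptions 1 and 2 therefore hold. For $p=0$ there are only two sample functions. For $p>0$ each sample involves finitely many $j$, so it is bounded below.

**3) Arriving on time.** Say that stage $j$ *succeeds* if the iterate reaches $Y\ge3N_j$ by clock time $(1+h)s_j$, and has $|X|\le2\epsilon$ and $Y\le3N_j+1$ when it first does so. Suppose that all stages before $j$ succeed. We claim that the iterate first reaches $Y\ge0$ in stage $j$ at a clock time in $[s_j,(1+h/2)s_j]$, with $|X|\le2\epsilon$ and $Y\le1$.

There is no noise on the way, and the cutoffs vanish. For $j=1$, $x$ stays at $0$ and $Y$ increases at speed exactly $\theta$ per unit of clock time, so the claim holds.

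Let $j\ge2$. Stage $j-1$ succeeded by clock time $2s_{j-1}\le hs_j/8$. Its remainder and the following connector have total length at most $3$, and there $-1\le g'\le-\theta s_j^{-3/4}$. They are crossed in clock time $O(s_j^{3/4})$. The overshoot is at most $1$ in $y$, which is at most $s_j^{3/4}$ in $Y$. From then on $Y$ increases at speed $\theta$. The arrival time is therefore within $hs_j/8+O(s_j^{3/4})$ of $(1+h/4)s_j$, as required.

Meanwhile $x$ is multiplied by $1-\gamma_t$ at each step, over a clock time of at least $s_j/2$. Thus $|x|\le e^{-s_j/2}\le2\epsilon\lambda_j$ on arrival.

**4) Crossing the ratchet.** Run the process from its arrival until $Y\ge3N_j$ or until the elapsed clock time reaches $hs_j/4$. By (4), all these steps satisfy $(1-\eta)\Gamma_j\le\gamma_t\le\Gamma_j$. In local coordinates they have the form considered in Lemma 3, with
$$|J|\le\Gamma_jA_j/\lambda_j\le\eta,\qquad\tau=\nu_j(Y)^2\gamma_t/\Gamma_j\le1 .$$
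Each step changes $Y$ by at most $3\eta<1$, and for $Y\le0$ the motion is to the right. So the iterate stays in the stage.

One of the three cases of Lemma 3 always applies:

- case 1 on $[N_j+3,2N_j-3]$;
- case 2 on $[N_j+1,N_j+3]\cup[2N_j-3,2N_j-1]$;
- case 3 elsewhere, where $P_j'\le-\theta$.

The drift of $\Psi$ is thus at least $\theta\gamma_t$ at every step. The martingale part $M$ of its total increment satisfies $\mathbb EM^2\le9(hs_j/4+1)$.

If the run ends with $Y<3N_j$, the accumulated drift is at least $\theta hs_j/4=5N_j$, while $\Psi$ has increased by at most $3N_j+2$. This forces $M\le-N_j$, which has probability at most $C/s_j$ by Chebyshev's inequality. Otherwise the run ends by clock time $(1+3h/4)s_j+1$, and stage $j$ succeeds.

**5) Conclusion.** For large $s_1$, all stages succeed with probability at least $1-\sum_jC/s_j\ge1-\beta$. On this event $y\to\infty$, so $f(w^t)\to\infty$. Every steep connector is crossed in steps shorter than $1$. Hence some iterate lands in its middle unit interval, where $|\partial_yf|\ge1/2$. ∎

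## Appendix D. Proof of Theorem 3

After multiplying the losses by a constant, we may assume $\gamma_1=\eta$. Let $f$ be the function (3) with $m\equiv1$ and $P(y)=v\sqrt{1+y^2}$. It is bounded below, and it agrees with (2) for $|x|\le1$.

Put $\alpha=\frac a{2(1-a)}<1$ and $c_*=\lim_t\gamma_tS_{t-1}^{2\alpha}\in(0,\infty)$. Define
$$f_\pm(x,y)=f(x,y)\pm A\int_0^y(1+u^2)^{\alpha/2}\,du,\qquad A^2=\frac2{c_*v^{2\alpha}} .$$
Both functions have bounded Hessians. Write $w^t=(x_t,y_t)$ and take $x_1=0$. By Lemma 3, $|x_t|\le2\epsilon$ and $|\partial_yf(w^t)|\le2$ for all $t$.

**1) The gradient is bounded below on $\{|x|\le2\epsilon,\ y\ge1\}$.** Let $H=\sin y/k$ and $\ell=x-\epsilon H$. Then $\partial_xf=k\ell$ and
$$\partial_yf+\epsilon H'\,\partial_xf=\tfrac12k'\ell^2+\frac{vy}{\sqrt{1+y^2}} .$$
Here $|\epsilon H'|\le1$ and $|\ell|\le1$, so $|\frac12k'\ell^2|\le|\partial_xf|$. It follows that $v/\sqrt2\le|\partial_yf|+2|\partial_xf|$, and hence $\|\nabla f\|\ge v/4$.

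**2) A moving barrier.** Say that time $t$ is *in the band* if $|y_t-vS_{t-1}|\le\frac\eta4vS_{t-1}$. Otherwise it is *above* or *below* the band. For $t_0$ large and all $t\ge t_0$, two facts hold.

- If $t$ is in the band, then $\tau=\frac12\gamma_tA^2(1+y_t^2)^\alpha=(1+o(1))(y_t/(vS_{t-1}))^{2\alpha}$ lies in $[1-\eta,1+\eta]$. Also $|J|=\sqrt{2\tau\gamma_t}\le\eta$. So case 1 of Lemma 3 applies.
- If $t$ is above the band, then $y_{t+1}\ge(1-A\gamma_t)y_t-(A+2)\gamma_t\ge vS_t$.

Write $\Psi_t=\Psi(w^t)$. Let $M_t$ be the sum of $\Psi_{i+1}-\mathbb E_i\Psi_{i+1}$ over the times $i\in[t_0,t)$ that are in the band. We have $\sum_{i\ge t_0}\gamma_i/S_i^2\le1/S_{t_0-1}$. By (F3), for large $t_0$ the event
$$|M_t|\le\tfrac\eta{16}vS_{t-1}\quad\text{for all }t\ge t_0\tag{10}$$
has probability at least $1-\beta$. This choice of $t_0$ does not depend on $y_1$.

Since $\alpha<1$, the first $t_0$ steps change $y$ by $o(y_1)$ as $y_1\to\infty$. We choose $y_1$ so large that, surely, $y_t\ge1$ for $t\le t_0$ and $t_0$ is above the band.

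Assume (10), and suppose that $n>t_0$ is the first time below the band. Let $l-1\ge t_0$ be the last time before $n$ that is above it. Then $y_l\ge vS_{l-1}$, and the times $l,\dots,n-1$ are in the band. Therefore
$$y_n\ge y_l-2+v(S_{n-1}-S_{l-1})+M_n-M_l\ge\big(1-\tfrac\eta8\big)vS_{n-1}-2 .$$
For large $t_0$ this contradicts the choice of $n$.

So $y_t\ge(1-\eta/4)vS_{t-1}\ge1$ for all $t\ge t_0$. Part 1 gives the gradient bound, and $f(w^t)\ge vy_t$ gives the growth of the objective. ∎

## Appendix E. Proof of Theorem 4

Consider large $t$, so that $L\gamma_t\le1/2$. As in Lemma 1, $\|\nabla f_i(w^t)\|\le Cr_t$ for every $i$. The quantity $D=\max_l\|w^{t,l}-w^t\|$ satisfies $D\le\gamma_t(Cr_t+LD)$, so $D\le2C\gamma_tr_t$. Consequently
$$w^{t+1}=w^t-\gamma_t(\nabla f(w^t)+e^t),\qquad\|e^t\|\le LD\le2LC(\gamma_tS_t)\rho_t .$$
With $a_t=\|\nabla f(w^t)\|$, smoothness gives
$$f(w^{t+1})\le f(w^t)-\frac{\gamma_t}2a_t^2+\frac{\gamma_t}2\|e^t\|^2.\tag{11}$$
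Let $V_t=10(f(w^t)-\inf f)+r_t^2/S_{t-1}$, and apply Lemma 2 with $g=\nabla f(w^t)+e^t$. Since $\gamma_tS_t\to0$, for large $t$ we get
$$V_{t+1}\le V_t-\gamma_ta_t^2-\frac{\gamma_t}2\rho_t^2+9\gamma_t\|e^t\|^2\le V_t-\gamma_ta_t^2-\gamma_t\|e^t\|^2 .$$
Hence $\sum_t\gamma_t(a_t^2+\|e^t\|^2)<\infty$, and $f(w^t)$ converges by (11). The crossing argument (8) applies with right side $\frac L\zeta\sum_{t\ge l}\gamma_t(a_t^2+a_t\|e^t\|)$, which tends to $0$. So $a_t\to0$.

Finally, nonincreasing steps satisfy $\gamma_tS_t\le\gamma_tS_l+\sum_{i>l}\gamma_i^2$ for every $l\le t$. Thus (RM) implies $\gamma_tS_t\to0$. ∎

## Appendix F. Proofs of the Technical Lemmas

### F.1 Proof of Lemma 1

Almost surely, $\|\nabla f(w^t;\xi)\|\le B+L\|w^t-w^1\|\le\sqrt{B^2+L^2}\,r_t$. The mean $\nabla f(w^t)$ obeys the same bound. Hence $\|\delta^t\|^2\le(2\sqrt{B^2+L^2}\,r_t)^{2-p}\|\delta^t\|^p$, and we take conditional expectations. ∎

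### F.2 Proof of Lemma 2

Let $\zeta=\gamma_t/(2S_{t-1})$. Young's inequality gives
$$1+\|u-\gamma_tg\|^2\le(1+\zeta)(1+\|u\|^2)+(1+\zeta^{-1})\gamma_t^2\|g\|^2 .$$
Divide by $S_t$ and use
$$\frac{1+\zeta}{S_t}=\frac1{S_{t-1}}-\frac{\gamma_t}{2S_{t-1}S_t}\le\frac1{S_{t-1}}-\frac{\gamma_t}{2S_t^2},\qquad\frac{(1+\zeta^{-1})\gamma_t}{S_t}\le2 .$$
∎

### F.3 Proof of Lemma 3

Write $z=X/\epsilon$. All implicit constants below are absolute. In particular, they do not depend on $\epsilon$, $\eta$ or the cutoff.

**The step.** On the strip $|z|\le2$,
$$z^+=z+\gamma Z,\qquad Z=m\sin Y-(1-2\mu m\sin2Y)z .$$
Therefore $|z^+|\le2(1-0.99\gamma)+\gamma\le2$. We also have $-\partial_YU=-P'+\epsilon^2F$ with $F=O(1)$, so $|\partial_YU|\le2$ for small $\epsilon$. On an interval where $m=1$,
$$Z=\sin Y-kz,\qquad F=z\cos Y+2\mu z^2\cos2Y-Q' .$$

**The corrector.** Let $\phi_1=\frac12\cos Y+\frac\mu{12}(\sin Y+\sin3Y)$. The mean of $\phi_1\sin Y$ over a period is $\mu/24$. Hence there is a smooth periodic $\phi_0$ with $\phi_0''=\frac\mu{24}+Q'-\phi_1\sin Y$. Define
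$$\Phi(z,Y)=\frac\mu3z^2\cos2Y+z\phi_1(Y)+\phi_0(Y).$$
On an interval where $m=1$, the expression $F+Z\,\partial_z\Phi+\partial_Y^2\Phi$ is quadratic in $z$. Its coefficients are
$$\begin{aligned}
z^2:&\quad\mu\cos2Y\Big(2-\frac23k-\frac43\Big)=\frac23\mu^2\sin4Y,\\
z^1:&\quad\cos Y+\frac{2\mu}3\sin Y\cos2Y-k\phi_1+\phi_1''=\frac{\mu^2}6\sin2Y(\sin Y+\sin3Y),\\
z^0:&\quad-Q'+\phi_1\sin Y+\phi_0''=\frac\mu{24}.
\end{aligned}$$
The second line uses $\sin2Y\cos Y+\frac23\sin Y\cos2Y=\frac16\sin Y+\frac56\sin3Y$. For $|z|\le2$ and $\mu=1/200$, we conclude that
$$F+Z\,\partial_z\Phi+\partial_Y^2\Phi\ge\frac\mu{24}-\frac{10}3\mu^2=\frac\mu{40}.\tag{12}$$

**The test function.** Put $\varphi=m\Phi$, $\Psi=Y+\epsilon^2\varphi$ and $v=\epsilon^2\mu/200$. On the strip, $\varphi$ and its derivatives in $(z,Y)$ up to order three are $O(1)$. For small $\epsilon$ we get $|\Psi-Y|\le1$ and $\partial_Y\Psi\in[\frac12,\frac32]$. Since $z^+$ is not random, $\operatorname{Var}\Psi^+\le\frac94\mathbb EJ^2\le9\gamma$.

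Expand $\varphi$ to second order. Apart from the first-order terms and $\frac12\partial_Y^2\varphi\cdot\mathbb EJ^2$, the expected increment of $\varphi$ is $O(\gamma^2+\mathbb E|J|^3)=O(\eta\gamma)$. Hence
$$\frac{\mathbb E\Psi^+-\Psi}\gamma=-P'\,\partial_Y\Psi+\epsilon^2\big[F+Z\,\partial_z\varphi+\tau\,\partial_Y^2\varphi\big]+O\big(\epsilon^2(\epsilon^2+\eta)\big).$$

In case 1, (12) shows that the right side is at least $-2v+5v-O(\epsilon^2(\epsilon^2+\eta))$. In case 2 it is at least $\frac12-O(\epsilon^2)$. Both are at least $v$ once $\epsilon$ and $\eta$ are small absolute constants. In case 3, $|Y^+-Y|\le3\eta<1$, so $\Psi^+-\Psi=Y^+-Y=-\gamma P'+J$. ∎

### F.4 Proof of Lemma 4

Let $q=1+h$ and $G_i=\gamma(q^i)\,q^{i(2-p/2)}$ for $i\ge0$. Consider the steps taken at clock times in $[q^i,q^{i+1})$, for large $i$. They satisfy $\gamma_t\le\gamma(q^i)$ and $S_t\le2q^{i+1}$, and their sum is at most $2q^{i+1}$.

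If $p>0$, these steps contribute at most $CG_i^{2/p}$ to the series in (C$_p$). If $p=0$, they satisfy $b_t\le CG_i$. The failure of (C$_p$) therefore gives $\sum_iG_i^{2/p}=\infty$ when $p>0$, and $G_i\not\to0$ when $p=0$.

Call $i$ *flat* if $\gamma(q^{i+1})\ge q^{-3}\gamma(q^i)$. We always have $G_{i+1}\le q^2G_i$, and $G_{i+1}\le G_i/q$ when $i$ is not flat. Let $i'$ be the last flat index before $i$, or $0$ if there is none. Then
$$G_i\le q^{3-(i-i')}G_{i'} .$$

- If $p>0$, summing these geometric bounds shows that $\sum_{i\text{ flat}}G_i^{2/p}=\infty$. We keep all flat indices and give them the weights $\min\{1,G_i^{2/p}\}$, with $c=1$.
- If $p=0$, the bound shows that for some $c>0$ infinitely many flat indices have $G_i\ge c$. We keep those and give them weight $1$.

In both cases the weights have an infinite sum. Removing the indices of weight below $q^{-i/2}$ changes the sum by a finite amount.

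Choose an integer $n$ with $q^n\ge\Lambda$, and a residue class modulo $n$ on which the sum is still infinite. List the remaining indices of this class as $i_1<i_2<\cdots$. Set $s_j=q^{i_j}$ and let $e_j$ be the weight of $i_j$. Since $q^{-3}\ge1-3h$, all the stated properties hold. ∎

## References

- A. Alacaoglu, Y. Malitsky, S. J. Wright. Towards weaker variance assumptions for stochastic optimization. Preprint, 2025.
- D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.
- J. R. Blum. Approximation methods which converge with probability one. *Ann. Math. Statist.*, 1954.
- V. S. Borkar, S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 2000.
- P. Chaudhari, S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. *ICLR*, 2018.
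- Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.*, 1960.
- D. Cortild, C. Cartis, J. Peypouquet. Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581, 2026.
- I. Fatkhullin, F. Hübler, G. Lan. Can SGD handle heavy-tailed noise? Preprint, 2025.
- A. Fazla, E. C. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.
- E. G. Gladyshev. On stochastic approximation. *Theory Probab. Appl.*, 1965.
- A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- T. P. Krasulina. On stochastic approximation processes with infinite variance. *Theory Probab. Appl.*, 1969.
- Y. Lei, T. Hu, G. Li, K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.
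- X. Li, A. Milzarek, J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.*, 2023.
- J. Liu, Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.
- Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.
- M. O. Magnasco, G. Stolovitzky. Feynman's ratchet and pawl. *J. Stat. Phys.*, 1998.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. *NeurIPS*, 2020.
- G. C. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.
- V. Patel, A. S. Berahas. Gradient descent in the absence of global Lipschitz continuity of the gradients. *SIAM J. Math. Data Sci.*, 2024.
- V. Patel, S. Zhang, B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022.
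- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 2002.
- H. Robbins, S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- T. Sun, X. Liu, K. Yuan. Revisiting gradient normalization and clipping for nonconvex SGD under heavy-tailed noise: necessity, sufficiency, and acceleration. *JMLR*, 26, 2025.
- H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*, 2021.
- L. Ziyin, B. Li, J. B. Simon, M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.
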